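# Limits on the accuracy of exp–log–arctan formulas for the median of the gamma distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The median $\nu_\Gamma(\alpha)$ of the gamma distribution is approximated well, for all $\alpha>0$, by combining the power $2^{1/\alpha}$ with a rational interpolator. We ask how much better other formulas could do. We allow rational operations on $\alpha$ and $2^{1/\alpha}$, arbitrary real constants, and $r$ possibly nested calls to $\exp$, $\log$, $\arctan$, or real powers. The size $M$ of a formula is the number of monomials that its degrees permit in $\alpha$ and the results of the calls.

For fixed $r$, and degree at most $M$ in $2^{1/\alpha}$, we prove that the worst relative error over $\alpha>0$ is at least $\exp(-C_rM\log^{2r+6}M)$. A rational interpolator of the same size attains $O(\exp(-cM/\log M))$. So in this class, no design multiplies the number of correct digits by more than a power of $\log M$. The proof rests on a quantitative form of Hölder's theorem on the gamma function.

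If we count operations in exact real arithmetic instead, and let the nesting grow, then $N$ correct digits for all $\alpha>0$ take $O(\sqrt N\log^4N)$ operations, and at least a constant times $\log N/\log\log N$.

## 1 Introduction

For a shape parameter $\alpha>0$, the gamma median $\nu_\Gamma(\alpha)$ is defined by $P(\alpha,\nu_\Gamma)=\frac12$, where $P(\alpha,x)=\int_0^xt^{\alpha-1}e^{-t}\,dt/\Gamma(\alpha)$. Chen and Rubin (1986) showed that $\alpha-\frac13<\nu_\Gamma<\alpha$. Choi (1994) and Berg and Pedersen (2006) studied its asymptotics. Lyon (2021, 2023) wrote

$$\nu_\Gamma(\alpha)=q\,\big(A(\alpha)+\alpha\big),\qquad q=2^{-1/\alpha},\tag{1}$$

and proved that $A$ stays between its limits, $e^{-\gamma}$ at $0$ and $\log2-\frac13$ at $\infty$.

Lyon (2026) compared approximations $(1-g)\nu_0+g\nu_\infty$ for three pairs of end functions $\nu_0,\nu_\infty$, called Forms A, B, and C. A numerical search over rational interpolators $g$ of degree at most 4 gave a Pareto frontier of error against complexity, reaching $0.000041$. Better end functions gained a factor of up to 12, and arctangent interpolators were not competitive. Such a search cannot tell whether some untried end function, change of variable, or nesting of functions would do far better.

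The closest lower bounds we know do not answer this either. Hölder (1887) proved that $\Gamma$ satisfies no algebraic differential equation, which excludes exact elementary formulas for $\Gamma$ but gives no error bound. The zero estimates of Khovanskii (1991) show that a fixed nonperiodic formula cannot approximate every continuous function (Karpinski and Macintyre, 1997; Yarotsky, 2021), but the hard functions in that argument oscillate and depend on the formula. Coman and Poletsky (2007) obtained transcendence measures for polynomials in $z$ and a single entire function.

Here we prove a lower bound for all formulas built from rational operations, $\exp$, $\log$, $\arctan$, and powers. For a fixed number of calls, it gives the attainable number of correct digits to within logarithmic factors. The idea is that the derivatives of a formula satisfy many polynomial relations, filling half of a space whose dimension is little more than the size of the formula. If the formula is accurate at small $\alpha$, the derivatives of $\log\Gamma(1+\alpha)$ nearly satisfy the same relations. This makes a certain determinant tiny. But the recurrence for $\Gamma$ makes that determinant a nonzero rational function with integer coefficients, which cannot be so small.

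Section 2 gives the analytic facts needed about the median. Section 3 defines the formulas and the measures of accuracy and complexity, Section 4 presents the bounds, and Section 5 summarizes them. The theorems are stated and proved in the appendices, without numerical computation. Throughout, $C$ and $c$ are positive constants that may change from line to line, and are absolute unless stated otherwise.

## 2 The median at the two ends

By the implicit function theorem, $\nu_\Gamma$ is real analytic on $(0,\infty)$. We also need its behavior for complex $\alpha$ near the ends.

**Small $\alpha$.** Expanding $e^{-t}$ turns $P(\alpha,x)=\frac12$ into

$$x\Big(1+\alpha\sum_{l\ge1}\frac{(-x)^l}{l!\,(l+\alpha)}\Big)^{1/\alpha}=q\,\Gamma(1+\alpha)^{1/\alpha}.$$

The left side is holomorphic near $(\alpha,x)=(0,0)$ and equals $x(1+O(x))$. Inverting it, we find an $x_0$ such that $\nu_\Gamma$ is holomorphic for $\operatorname{Re}(1/\alpha)>x_0$, and there, uniformly,

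$$\nu_\Gamma(\alpha)=q\,\Gamma(1+\alpha)^{1/\alpha}\big(1+O(|q|)\big).\tag{2}$$

For real $\alpha$ this estimate is in Lyon (2026).

**Large $\alpha$.** We follow the approach of Berg and Pedersen (2006). With $x=\alpha(1+y)$, the density is proportional to

$$w(y)=(1+y)^{\alpha-1}e^{-\alpha y},\qquad y>-1.\tag{3}$$

Let $y_\pm(t)=\pm\sqrt{2t}+\frac23t+\cdots$ be the two solutions of $y-\log(1+y)=t$, and put $\xi=1/y_++1/y_-$. The odd powers of $\sqrt t$ cancel, so $\xi$ is holomorphic at $0$, with $\xi(0)=-\frac23$. It is also bounded on $[0,\infty)$. Since $dy/(1+y)=dt/y$, the equation for the median becomes

$$\int_0^{\nu_\Gamma-\alpha}\Big(1+\frac s\alpha\Big)^{\alpha-1}e^{-s}\,ds=\theta(\alpha),\qquad\theta(\alpha)=\frac\alpha2\int_0^\infty e^{-\alpha t}\xi(t)\,dt.$$

The integrand on the left is holomorphic in $1/\alpha$ near $0$, where it equals 1. Also $\theta=-\frac13+O(1/|\alpha|)$ for $|\arg\alpha|\le\pi/4$. So for large $\alpha$ in that sector, the median continues as

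$$\nu_\Gamma-\alpha=H\big(1/\alpha,\theta(\alpha)\big),\tag{4}$$

with $H$ holomorphic near $(0,-\frac13)$.

## 3 Formulas and their Pareto frontier

**Formulas.** Put $u_0=\alpha$. A *formula with $r$ calls* computes

$$u_i=\varphi_i(F_i/G_i)\quad(1\le i\le r),\qquad\hat\nu=F_{r+1}/G_{r+1}.\tag{5}$$

Here $F_i$ and $G_i$ are real polynomials in $q,u_0,\dots,u_{i-1}$. Each $\varphi_i$ is $\exp$, $\log$, $\arctan$, a real power $t^\beta$, or the identity, which stores an intermediate result. On the range of $\alpha$ considered, denominators must be nonzero, and arguments of logarithms and powers must be positive. The power $q$ does not count as a call, and there is no restriction on the magnitude of any constant.

**Accuracy.** As in Lyon (2026), the worst error is

$$E=\sup_{\alpha>0}\frac{|\hat\nu-\nu_\Gamma|}{\min(1,\nu_\Gamma)}.$$

It bounds both the absolute error and the relative error $e_{\rm rel}=\hat\nu/\nu_\Gamma-1$. Our constructions control $E$, and our lower bounds use only $e_{\rm rel}$.

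**Complexity.** Let $n_i\ge1$ bound the degree in $u_i$, and $k\ge1$ the degree in $q$, of every polynomial in (5). The *size* is

$$M=(n_0+1)(n_1+1)\cdots(n_r+1).$$

It counts the monomials in $u_0,\dots,u_r$ that these degrees permit, whether or not they are used. For fixed $r$ and $k$, it is proportional to the number of coefficients available for fitting. Forms A, B, and C with a rational interpolator of degree $n$ have $r=0$, $k=1$, and $M\le n+3$.

Our second measure counts operations. A *program* starts from $\alpha$ and real constants, and applies one arithmetic operation or one of the functions above at each step. It has no branches, uses exact real arithmetic, and must be defined for all $\alpha>0$.

## 4 Results

Table 1 collects the bounds.

**Table 1.** Bounds on the frontier. The constants may depend on $r$ in the first two lower bounds, and on the interval in the second. The last row is for large $s$.

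| Class | Range of $\alpha$ | Error is at least | Error attained | Theorems |
|---|---|---|---|---|
| $r$ calls, size $M$ | $(0,\infty)$ | $\exp(-CM\log^{2r+5}M\,\log(kM))$ | $C\exp(-cM/\log M)$ | 1, 3 |
| $r$ calls, size $M$ | fixed $[a,b]$ | $\exp(-C(kM)^2\log^{4r+18}(kM))$ | $C\exp(-cM/\log M)$ | 2, 3 |
| $s$ operations | $(0,\infty)$ | $\exp(-e^{Cs\log s})$ | $\exp(-cs^2/\log^8s)$ | 4 |

These bounds cover several natural ways of trying to improve the known approximations.

- **Other end functions and interpolators.** Fix formulas for $\nu_0$ and $\nu_\infty$. Let $g$ be a rational function of degree $n$, preceded and followed by fixed formulas, such as a change of variable and an arctangent. Then $r$ and $k$ are fixed and $M=O(n)$. The number of correct digits is at most $n(\log n)^{O(1)}$, even if every constant is refitted for each $n$. Form A with a rational interpolator already gives $cn/\log n$.
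- **More use of the power.** A rational function of degree $n$ in each of $\alpha$ and $2^{1/\alpha}$ has $2(n+1)^2$ coefficients, but gives only $O(n\log^6n)$ correct digits.
- **Leaving out terms.** An interpolator with $s$ terms of arbitrary degrees takes $O(s)$ operations. Its error in any of the three forms therefore has a positive lower bound depending only on $s$.
- **Deeper nesting.** Horner's rule, applied to an interpolator that gives $N$ digits, takes at least $N/(\log N)^{O(1)}$ operations. The programs of Theorem 4 take about the square root of that number.

Some restriction on the functions called is necessary. Yarotsky (2021, Theorem 3) showed that one fixed network of $\sin$ and $\arcsin$ units approximates every continuous function on $[0,1]$ arbitrarily well. Applied to $A$ as a function of $\alpha/(1+\alpha)$, it gives arbitrarily small $E$ at fixed complexity.

## 5 Summary

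Among formulas (5) with a fixed number of calls, size $M$, and $k\le M$, the best number of correct digits over all $\alpha>0$ lies between $cM/\log M$ and $C_rM\log^{2r+6}M$ for large $M$. Rational interpolation between Lyon's bounds, with coefficients of either sign, attains the smaller number. It is therefore optimal in this class up to logarithmic factors.

The results are asymptotic. We have not computed the constants, so they do not certify the numerical frontier at degree 4. The gaps in the last two rows of Table 1 remain open.

## Appendix A. Digits grow at most almost linearly with size

Write

$$\Phi_0=\log\Gamma(1+\alpha),\qquad\Phi=\alpha\log\nu_\Gamma+\log2,\qquad\hat\Phi=\alpha\log\hat\nu+\log2.$$

By (2), $\Phi-\Phi_0=O(|q|)$ for $\operatorname{Re}(1/\alpha)>x_0$, after increasing $x_0$ if necessary.

For $m\ge2$, put $T=2^m$ and $\mu=2m^2$, so that $\mu\ge2+3+\dots+(m+1)$. Let $\mathcal W$ be the $T$-dimensional space of real multilinear polynomials in $m$ variables, with the Euclidean norm on coefficients. Define

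$$Df=\Big(\frac{(-1)^jf^{(j)}}{(j-1)!}\Big)_{j=2}^{m+1},\qquad Z=D\Phi_0,\qquad\text{so that}\quad Z_j(z)=\sum_{l\ge1}(z+l)^{-j}.$$

Note that $|Z_j|<2$ for $\operatorname{Re}z\ge0$.

Given a formula, say that a polynomial in $q,u_0,\dots,u_r$ has *level $d$* if its degree is at most $dk$ in $q$ and at most $dn_i$ in each $u_i$. Put $\kappa=3r+5$, and take the least $m\ge2$ with

$$T/2\ge(4\kappa m^2)^{r+1}M.\tag{6}$$

By minimality,

$$m\le C\big(\log M+(r+1)\log(r+2)\big),\qquad T\le4(4\kappa m^2)^{r+1}M.\tag{7}$$

The proof of the theorem uses three lemmas, which follow it.

**Theorem 1.** *For each $r\ge0$ there is a constant $C_r$ such that every formula with $r$ calls, size $M$, and degree at most $k$ in $q$ satisfies*

$$\sup_{0<\alpha<1}|e_{\rm rel}|\ge\exp\big(-C_rM\log^{2r+5}M\,\log(kM)\big).$$

*Proof.* Suppose $|e_{\rm rel}|\le e^{-N}$ on $(0,1)$, where the integer $N$ exceeds a large absolute constant. We show that

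$$N\le C(r+1)\,m^3\,T\log(kT),\tag{8}$$

with $C$ absolute. Together with (7), this proves the theorem.

*Relations among the derivatives.* By Lemma 1, each of the $T$ multilinear monomials in $D\hat\Phi$ has the form $B/S^{2\mu}$, with a common $S$ and with $B$ of level $4\kappa m^2$. Regard these numerators as polynomials in $u_0,\dots,u_r$ over the field $\mathbb R(q)$. They lie in a space of dimension $\prod_i(4\kappa m^2n_i+1)$, which is at most $T/2$ by (6). So they satisfy $T/2$ independent linear relations $W_1(q),\dots,W_{T/2}(q)$.

By Cramer's rule, we can take the coefficients of the relations to be polynomials in $q$ of degree at most $4\kappa m^2kT$. With $L=kT^3$, their exterior product is then

$$\omega(q)=W_1(q)\wedge\dots\wedge W_{T/2}(q)=\sum_{l=0}^L\omega_lq^l\not\equiv0.$$

Wherever $\omega(2^{-1/\alpha})\ne0$, the relations span a subspace $V(\alpha)\subset\mathcal W$ of dimension $T/2$, and

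$$W(D\hat\Phi(\alpha))=0\qquad\text{for all }W\in V(\alpha).\tag{9}$$

*An interval where the relations hardly move.* Put $x=1/\alpha$. The upper envelope of the lines $\log\|\omega_l\|-lx\log2$, over the nonzero $\omega_l$, has at most $L$ corners. So the interval $[2N,\,2N+(L+1)(4N+1)]$ has a subinterval of length $4N+1$ on which one line, of index $l_0$, is highest. On its middle part of length 1, the norm of term $l_0$ is at least $4^{N|l-l_0|}$ times that of term $l$. Hence

$$\|q^{-l_0}\omega(q)-\omega_{l_0}\|\le Ce^{-N}\|\omega_{l_0}\|$$

for $\alpha$ in an interval $J\subset(0,1/(2N)]$ of length at least $(CLN)^{-2}$.

Fix $\alpha_0\in J$, and let $W\in V(\alpha_0)$ be the unit vector given by Lemma 3. The exterior product of $W$ with $\omega$ vanishes at $\alpha_0$. So for all $\alpha\in J$,

$$\operatorname{dist}(W,V(\alpha))=\frac{\|W\wedge\omega(q)\|}{\|\omega(q)\|}\le Ce^{-N}.\tag{10}$$

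*Passing to the gamma function.* On $J$ we have $q\le4^{-N}$, so $|\hat\Phi-\Phi_0|\le Ce^{-N}$. Let $p$ be the Taylor polynomial of $\Phi_0$ at $0$ of degree $N$. Then $|\Phi_0-p|\le Ce^{-N}$ on the disc $|\alpha|\le\frac13$. Apply Cauchy's estimates to $\Phi_0-p$, and Lemma 2 to $\hat\Phi-p$. We obtain an interval $I\subset J$, of length $\lambda$, on which

$$\|D\hat\Phi-Z\|_\infty\le e^{Cm\Lambda-N},\qquad\text{where }\Lambda=\log(T/\lambda)\le C(r+1)\log(kTN).$$

If this error bound exceeds 1, then $N\le Cm\Lambda$. Otherwise, all components of $D\hat\Phi$ and $Z$ have modulus at most 3 on $I$. Their vectors of monomials then have norms at most $C^m$, and differ by at most $C^me^{Cm\Lambda-N}$. By (9) and (10),

$$\max_I|W(Z)|\le e^{Cm\Lambda-N}.$$

Lemma 3 bounds the same maximum below by $\exp(-Cm^3T\Lambda)$.

In both cases, $N\le K\log(kTN)$ with $K=C(r+1)m^3T$. Since $K\log N\le K\log(2K)+N/2$ and $\log(2K)\le C\log T$, this gives (8). ∎

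Lemma 1 tracks degrees in the classical proof that elementary functions satisfy algebraic differential equations.

**Lemma 1.** *Suppose $\hat\nu>0$ on an interval. There is a polynomial $S$ of level $\kappa$, whose value is nonzero throughout the interval, such that for each $j\ge2$, $S^{2j}\hat\Phi^{(j)}$ is given by a polynomial of level $2j\kappa$.*

*Proof.* Primes denote total derivatives in $\alpha$. With $S_0=\alpha^2$, we have $q'=q\log2/S_0$ and

$$u_i'=\chi_i\,\frac{F_i'G_i-F_iG_i'}{S_i}.$$

For $\exp$, $\log$, $\arctan$, $t^\beta$, and the identity, the pair $(\chi_i,S_i)$ is respectively

$$(u_i,G_i^2),\quad(1,F_iG_i),\quad(1,F_i^2+G_i^2),\quad(\beta u_i,F_iG_i),\quad(1,G_i^2).$$

Each $S_i$ is nonzero and has level 2. By induction, $S_0\cdots S_i$ times the derivative of any of $q,u_0,\dots,u_i$ is a polynomial in those variables of level $3(i+1)$.

Put $S=S_0\cdots S_rF_{r+1}G_{r+1}$, and let $\mathcal F_j$ be the space of functions $B/S^j$ with $B$ of level $j\kappa$. Then $\mathcal F_1$ contains $1$, $\alpha$, $\hat\nu'/\hat\nu$, and the derivative of every variable. Also $\mathcal F_i\mathcal F_j\subset\mathcal F_{i+j}$. The identity

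$$(B/S^j)'=\big(S\cdot SB'-jB\cdot SS'\big)/S^{j+2}$$

shows that differentiation maps $\mathcal F_j$ into $\mathcal F_{j+2}$. Finally, $\hat\Phi''=2\hat\nu'/\hat\nu+\alpha(\hat\nu'/\hat\nu)'$ lies in $\mathcal F_4$. ∎

Lemma 2 uses the following case of Khovanskii's theorem (Khovanskii, 1991; see Gabrielov and Vorobjov, 2004, Section 3). Let $f_1,\dots,f_\ell$ be analytic on $\mathbb R$, with each $f_i'$ a polynomial of degree at most $d$ in $f_1,\dots,f_i$. Then a polynomial of degree at most $d$ in these functions has at most $2^{\ell(\ell-1)/2}d(2d)^\ell$ simple real zeros. The same bound holds for its sign changes, as one sees by subtracting a small regular value.

**Lemma 2.** *Suppose $\hat\nu>0$ and $|\hat\Phi-p|\le\eta$ on an interval $J$ of length at most 1, where $p$ is a polynomial of degree at most $N$. Then $J$ contains an interval $I$, of length $\lambda\ge|J|(kTN)^{-C(r+1)}$, on which $\|D\hat\Phi-Dp\|_\infty\le\eta(4m/\lambda)^{m+1}$.*

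*Proof.* Parametrize the interior $(a,b)$ of $J$ by $t\in\mathbb R$, with $d\alpha/dt=(\alpha-a)(b-\alpha)$. By the proof of Lemma 1, the $2r+4$ functions

$$\alpha,\ 1/S_0,\ q,\ 1/S_1,\ u_1,\ \dots,\ 1/S_r,\ u_r,\ 1/(F_{r+1}G_{r+1})$$

form a chain as in Khovanskii's theorem. Put $f=\hat\Phi-p$. Its $\alpha$-derivatives $f^{(j)}$, for $3\le j\le m+2$, are polynomials in this chain.

A polynomial of level 1 has total degree at most $kM$, so (6) lets us take $d\le CkTN$. Since $2^{r+1}\le M\le T$, these derivatives have at most $(kTN)^{C(r+1)}$ sign changes in all. Thus $J$ contains an interval of length $3\lambda$, with $\lambda$ as stated, on which $f^{(j)}$ is monotone for every $2\le j\le m+1$.

In each outer third of that interval, take a $j$th difference of $f$ with step $\lambda/j$. The mean value theorem gives a point there with $|f^{(j)}|\le\eta(2j/\lambda)^j$. By monotonicity, this bound holds throughout the middle third. ∎

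Lemma 3 is the quantitative form of Hölder's theorem. Comparing analytic and arithmetic bounds on a determinant is an idea from number theory (Bombieri and Pila, 1989; Laurent, 1994).

**Lemma 3.** *For any $m\ge2$, every subspace $V\subset\mathcal W$ of dimension at least $T/2$ contains a unit vector $W$ such that, for every interval $I\subset[0,1]$ of length $\lambda>0$,*

$$\max_I|W(Z)|\ge\exp\big(-Cm^3T\log(T/\lambda)\big).$$

*Proof.* Let $v(z)$ be the vector of the $T$ monomials in $Z(z)$, and put

$$\Delta(z)=\det\big(v(z),v(z+1),\dots,v(z+T-1)\big).$$

*The determinant is not identically zero.* Let $l\ge1$ be the largest integer such that $v(z),\dots,v(z+l-1)$ are independent for some $z>0$. By analyticity, they are independent for all but countably many $z>0$. Choose $z_1>0$ so that they are independent at every $z_1+i$, $i=0,1,2,\dots$. By maximality of $l$, all the $v(z_1+i)$ lie in the span of the first $l$.

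If $l<T$, some nonzero $W\in\mathcal W$ has $W(Z(z_1+i))=0$ for all $i\ge0$. The function $W(Z)$ is bounded and holomorphic in the right half-plane, and these zeros violate the Blaschke condition. So $W(Z)\equiv0$. This is an algebraic differential equation for $\Gamma$, contrary to Hölder's theorem. Hence $l=T$.

*A lower bound at one point.* Translating the $m$ variables acts on the vector of monomials by a unitriangular matrix. So $\Delta(z)$ is unchanged when each $Z_j(z+i)$ is replaced by

$$Z_j(z+i)-Z_j(z)=-\sum_{l=1}^i(z+l)^{-j}.$$

It follows that $\Delta(z)\prod_{l=1}^T(z+l)^{\mu T}$ is a nonzero polynomial with integer coefficients. By Chebyshev's theorem, a polynomial whose leading coefficient has modulus at least 1 reaches modulus at least 1 on $[0,4]$. So for some $z_0\in[0,4]$,

$$|\Delta(z_0)|\ge(T+4)^{-\mu T^2}.$$

The matrix with rows $v(z_0+i)$ has entries of modulus at most $T$. Its singular values $\sigma_1\ge\dots\ge\sigma_T$ are therefore at most $T^2$. Their product is $|\Delta(z_0)|$, so

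$$\sigma_{T/2+1}\ge T^{-2}(T+4)^{-2\mu T}.$$

By the min–max principle, the matrix maps some unit $W\in V$ to a vector of norm at least $\sigma_{T/2+1}$. Hence, for some $x\in[0,T+3]$,

$$|W(Z(x))|\ge e^{-Cm^3T}.$$

*From that point to the interval.* Put $R=10T+\frac12$ and

$$f(z)=\frac{W(Z(z))}{4^\mu T}\prod_{l=1}^{10T}\Big(\frac{z+l}{2R}\Big)^\mu.$$

The product cancels all poles in $|z|\le R$. On $|z|=R$ we have $|z+l|\ge|R-l|$, so $|Z_j|\le2^{j-2}\pi^2\le4^j$. Thus $|f|\le1$ on the disc. Also $|f|\le|W(Z)|$ on $I$, and $|f(x)|\ge e^{-Cm^3T}$.

Interpolate $f$ at $d+1$ equally spaced points spanning $I$. They are all within $2T$ of $x$. The Lagrange basis polynomials at $x$ therefore have moduli summing to at most $(2Td/\lambda)^d2^d/d!\le(4eT/\lambda)^d$. Hermite's formula on $|z|=R$ bounds the remainder by

$$\frac R{R-x}\Big(\frac{2T}{R-1}\Big)^{d+1}\le4^{-d}.$$

So $|f(x)|\le(4eT/\lambda)^d\max_I|f|+4^{-d}$. Taking $d$ to be a sufficiently large constant multiple of $m^3T$ proves the lemma. ∎

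## Appendix B. A lower bound holds on every interval

Theorem 1 uses very small values of $\alpha$. Analytic continuation removes that dependence, at the price of squaring the size.

**Theorem 2.** *Fix $r\ge0$ and $0<a<b$. There is a constant $C=C(r,a,b)$ such that every formula on $[a,b]$ with $r$ calls, size $M$, and degree at most $k$ in $q$ satisfies*

$$\max_{[a,b]}|e_{\rm rel}|\ge\exp\big(-C(kM)^2\log^{4r+18}(kM)\big).$$

*Proof.* Constants here may depend on $r,a,b$. Suppose $|e_{\rm rel}|\le e^{-N}$ on $[a,b]$, with $N$ a large integer. Treat $q$ as one more call, so that there are $r+1$ calls and the size is $(k+1)M$. Choose $m$ by (6) for these values. Then $m\le C\log(kM)$ and $T\le CkM\log^{2r+4}(kM)$.

The relations in the proof of Theorem 1 now have constant coefficients. They span a fixed space $V$ of dimension $T/2$, from which we take $W$ by Lemma 3.

*Smallness on a short interval.* The degree-$N$ Taylor polynomial of $\Phi$ at $(a+b)/2$ is within $Ce^{-N}$ of $\Phi$ on a small fixed disc. Lemma 2 and Cauchy's estimates give an interval $I\subset[a,b]$, of length $\lambda$, on which

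$$\|D\hat\Phi-D\Phi\|_\infty\le e^{Cm\Lambda-N},\qquad\Lambda=\log(T/\lambda)\le C\log(TN).$$

We may assume that $N$ exceeds a large multiple of $m\Lambda$, since otherwise the theorem follows. The $j$th component of $D\Phi$ is at most $C^j$ in modulus, $m\le C\Lambda$, and $W(D\hat\Phi)=0$. Hence $|W(D\Phi)|\le e^{-N/2}$ on $I$.

*Continuation toward $\alpha=0$.* Put $x=1/\alpha$ and $x_1=x_0+1+2/a$. For $\operatorname{Re}x>x_1$, apply Cauchy's estimates to $\Phi-\Phi_0=O(|q|)$ on the disc of radius $c|x|^{-2}$ about $\alpha$. The $j$th component of $D\Phi-Z$ is then at most $(C|x|)^{2j}2^{-\operatorname{Re}x}$ in modulus, so

$$|W(D\Phi)-W(Z)|\le(C|x|)^{2\mu}\,2^{-\operatorname{Re}x}.\tag{11}$$

Let $U$ be the union of that half-plane and a fixed thin rectangle around $[1/(2b),x_1+1]$. For $C$ large, the function

$$f(x)=(Cx)^{-2\mu}\,W\big((D\Phi)(1/x)\big)$$

is holomorphic with $|f|\le1$ on $U$, and $|f|\le e^{-N/2}$ on $I^*=\{1/\alpha:\alpha\in I\}$.

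The harmonic measure of $I^*$ in $U\setminus I^*$ is at least $c/\Lambda$ at a small fixed distance from $I^*$, by comparison with an ellipse whose foci are the ends of $I^*$. Harnack's inequality carries this bound to $x_1+1$. In the half-plane, it then gives $c/(x\Lambda)$ at real $x\ge x_1+1$. By the two-constants theorem, $|f(x)|\le\exp(-cN/(x\Lambda))$ at those points.

Now take $\sqrt N\le x\le\sqrt N+1$. By (11),

$$|W(Z)|\le(CN)^\mu\exp(-c\sqrt N/\Lambda)$$

on a subinterval of $[0,1]$ of length at least $1/(2N)$. Lemma 3 gives $\sqrt N\le Cm^3T\log^2(TN)$, and hence $N\le Cm^{10}T^2$. ∎

## Appendix C. Rational interpolators nearly attain the bound

Joining local approximations by rational transitions is a standard technique, going back to Newman (1964).

**Theorem 3.** *For every $r\ge0$ and all degrees $n_0,\dots,n_r\ge1$, there is a formula with those degree bounds, and with $k=1$, such that $E\le C\exp(-cM/\log M)$. It has the form $q(\hat A(\alpha)+\alpha)$, where $\hat A$ is a real rational function.*

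*Proof.* Let $N$ be a large integer.

*Local approximations.* By (2), (4), and compactness of the range between them, $A$ is holomorphic and bounded in some sector $|\arg\alpha|<\varepsilon$. For $\rho>1$, put $y_j=(\alpha-\rho^j)/(\alpha+\rho^j)$. Choose $0<\tau<1$ so that the discs $|y_j|\le\tau$ lie in the sector. Then choose $\rho$ so that $|y_j|\le\tau/3$ on $[\rho^{j-1},\rho^{j+1}]$. The degree-$N$ Taylor polynomial $p_j$ of $A$ in $y_j$ is within $Ce^{-N}$ of $A$ on that interval. Since $|y_j|<1$ on $(0,\infty)$, we also have $|p_j|\le C^N$ there.

*The two ends.* Put $b=C_0N$, with $C_0$ a large constant. In (4), replace $\theta$ by

$$\theta_N(\alpha)=\frac12\int_0^Ne^{-s}\xi(s/\alpha)\,ds.$$

This function is holomorphic and close to $-\frac13$ on $|\alpha|\ge b$, including $\infty$. It is within $Ce^{-N}$ of $\theta$ for positive $\alpha$. Since

$$A=2^{1/\alpha}(\nu_\Gamma-\alpha)+\alpha(2^{1/\alpha}-1),$$

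we obtain a holomorphic function $A_+$ on $|\alpha|\ge b$, bounded independently of $N$, with $|A-A_+|\le Ce^{-N}$ on $[b,\infty)$.

Choose an integer $j_0=O(\log N)$ with $\rho^{j_0-1}\ge5b$. Redefine $p_{j_0}$ as the degree-$N$ Taylor polynomial of $A_+$ in $y=b/(\alpha+b)$. The disc $|y|\le\frac12$ lies in $|\alpha|\ge b$, and $y\le\frac16$ for $\alpha\ge\rho^{j_0-1}$. So $p_{j_0}$ is within $Ce^{-N}$ of $A$ on that whole ray.

Redefine $p_{-j_0}$ in the same way, using the variable $b/(1/\alpha+b)$ and the function $\Gamma(1+\alpha)^{1/\alpha}-\alpha$. By (2), it is within $Ce^{-N}$ of $A$ for $0<\alpha\le\rho^{1-j_0}$. Both new polynomials are bounded by $C^N$ on $(0,\infty)$.

*Joining the pieces.* For a positive integer $K$, put

$$\hat A=\frac{\sum_{|j|\le j_0}\rho^{-Kj^2}\alpha^{2Kj}\,p_j}{\sum_{|j|\le j_0}\rho^{-Kj^2}\alpha^{2Kj}}.$$

At $\alpha=\rho^t$, the weights are proportional to $\rho^{-K(j-t)^2}$. Each $p_j$ thus has normalized weight at most $\rho^{-3K/4}$ outside its range of accuracy. Taking $K$ to be a large multiple of $N$ gives $|\hat A-A|\le Ce^{-N}$ on $(0,\infty)$. Since $A>\frac13$, (1) gives $\min(1,\nu_\Gamma)\ge q/3$, and so $E\le Ce^{-N}$.

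*The degrees.* The denominator of $\hat A$ has no positive zeros, and the degree of $\hat A$ is at most $4Kj_0+(2j_0+1)N=O(N\log N)$. With $N=\lfloor cM/\log M\rfloor$, the degree of $\hat A+\alpha$ is less than $M$. Let the calls be the powers

$$u_i=\alpha^{(n_0+1)\cdots(n_{i-1}+1)}.$$

Every $\alpha^l$ with $0\le l<M$ is then a permitted monomial in $u_0,\dots,u_r$. This proves the theorem for large $M$. For bounded $M$, take $\hat A=\frac12$. ∎

## Appendix D. Nested formulas need far fewer operations

We use the baby-step giant-step algorithm of Chudnovsky and Chudnovsky (1988); see also Bostan, Gaudry, and Schost (2007). Let $B(l)$ be a matrix of fixed size whose entries are polynomials of bounded degree in $l$. Then $B(L)\cdots B(1)$ can be computed from their coefficients in $O(\sqrt L\log^3L)$ additions, subtractions, and multiplications.

Savings of this kind for hypergeometric series and for $\Gamma$ go back to Borwein (1987), and Newton refinement of the median is discussed by Lyon (2026). What we add is a cost that is uniform over all $\alpha>0$.

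**Theorem 4.** *Let $s(N)$ be the least number of operations in a program with $E\le e^{-N}$. For large $N$,*

$$c\,\frac{\log N}{\log\log N}\le s(N)\le C\sqrt N\log^4N.$$

*Proof. Lower bound.* A program with $s\ge2$ operations is a formula with $r=s$, $k=1$, and $M=3^{s+1}$, in which each arithmetic result is stored by an identity call. Now (7) and (8) give $N\le e^{Cs\log s}$.

*Upper bound, Newton's method.* It suffices to achieve $E\le Ce^{-N}$. We first treat $e^{-N}\le\alpha\le e^N$. Write $\delta=|x-\nu_\Gamma|/\min(1,\nu_\Gamma)$. For $\delta\le\frac12$, the Chen–Rubin bounds give

$$|P_{xx}/P_x|=|\alpha-1-x|/x\le C/\nu_\Gamma.$$

So the Newton step $\mathcal N(x)=x-(P-\frac12)/P_x$ takes $\delta$ to at most $C\delta^2$, uniformly in $\alpha$. Start from one fixed, sufficiently accurate formula of Theorem 3. Then $O(\log N)$ steps give $\delta\le e^{-2N}$, provided each step is computed to within $e^{-3N}\min(1,\nu_\Gamma)$. We show that such a step costs $O(\sqrt N\log^3N)$ operations. Put $b=500N$.

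*One step, $e^{-N}\le\alpha\le b$.* Let

$$\Sigma(x)=\sum_{l\ge0}\frac{x^l}{(\alpha+1)\cdots(\alpha+l)},\qquad\text{so that}\quad\Gamma(1+\alpha)P(\alpha,x)=x^\alpha e^{-x}\Sigma(x).$$

Then

$$\mathcal N(x)=x-\frac x\alpha\Big(\Sigma(x)-\tfrac12\Gamma(1+\alpha)x^{-\alpha}e^x\Big).$$

The quantity $\Gamma(1+\alpha)x^{-\alpha}e^x$ equals $2\Sigma(\nu_\Gamma)\le2e^b$ at the median, so it is $e^{O(N)}$ for $\delta\le\frac12$. The factor $x/(\alpha\min(1,\nu_\Gamma))$ is also $e^{O(N)}$.

Replace $\Gamma(1+\alpha)$ by $X^\alpha e^{-X}\Sigma(X)$, with $X\ge b+1$. By Markov's inequality, the relative error is $1-P(\alpha,X)\le2^\alpha e^{-X/2}$. Truncating both series at index $L$ adds relative errors of at most $\sum_{l>L}X^l/l!$. Taking first $X$ and then $L$ to be large multiples of $N$ gives the required accuracy. Each partial sum is obtained from a product of $2\times2$ matrices linear in $l$, divided by $\prod_{l=1}^L(\alpha+l)$, so the algorithm applies.

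*One step, $b\le\alpha\le e^N$.* With $w$ as in (3), put $\mathcal I(y)=\int_0^yw$. For $x=\alpha(1+y)$,

$$\mathcal N(x)=x-\frac\alpha{w(y)}\Big(\mathcal I(y)-\tfrac12\mathcal I(-1)-\tfrac12\mathcal I(\infty)\Big).$$

For $\delta\le\frac12$ we have $|y|\le1/\alpha$ and $w(y)\ge c$. Put $Y=\frac14\sqrt{b/\alpha}$, so that $1/\alpha\le Y\le\frac14$.

With $t=y-\log(1+y)$, we have $w=e^{-(\alpha-1)t}e^{-y}$, and $t\ge Y^2/3$ for real $|y|\ge Y$. So replacing $\mathcal I(-1)$ and $\mathcal I(\infty)$ by $\mathcal I(-Y)$ and $\mathcal I(Y)$ changes each by at most $e^{1-b/96}\le e^{-5N}$.

On the complex disc $|y|\le2Y$ we have $|t|\le|y|^2$, so $|w|\le2e^{b/4}$. Hence $O(N)$ Taylor terms give $\mathcal I$ to within $e^{-5N}$ on $|y|\le Y$. From $(1+y)w'=-(1+\alpha y)w$, the Taylor coefficients of $w$ satisfy

$$(l+1)(w_{l+1}+w_l)=-\alpha w_{l-1}.$$

The partial sums of $\mathcal I$ therefore come from a product of $3\times3$ polynomial matrices, divided by a constant, and the algorithm applies again.

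*Joining the ranges.* On each of $[e^{-N},b]$ and $[b,e^N]$, we now have a program that gives $A=\nu_\Gamma/q-\alpha$ to within $Ce^{-N}$. Let $\pi_1(\alpha)$ and $\pi_2(\alpha)$ be the points of these intervals nearest to $\alpha$. By (2) and (4), $A$ approaches its limits at rates $O(\alpha)$ and $O(1/\alpha)$. So for all $\alpha>0$,

$$A(\alpha)=A(\pi_1(\alpha))+A(\pi_2(\alpha))-A(b)+O(e^{-N}).$$

The nearest-point map onto $[a_1,a_2]$ is the uniform limit, as $K\to\infty$, of

$$a_1+\frac1K\log\frac{1+e^{K(\alpha-a_1)}}{1+e^{K(\alpha-a_2)}},$$

which takes its values in $[a_1,a_2]$ and costs $O(1)$ operations. Use these functions in place of $\pi_1$ and $\pi_2$. Since $A$ is uniformly continuous, a sufficiently large constant $K$ keeps the error in $A$ below $Ce^{-N}$. Substituting in (1) gives $E\le Ce^{-N}$. ∎
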